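# The exact cost of federated learning over physical channels: smoothness multiplies capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many uses of a noisy channel are needed for high-dimensional, strongly convex federated learning. Suppose that the links are Gaussian with capacity $C$, the losses have $k+1\ge 3$ bounded derivatives, and there are $\varepsilon^{-2a}$ workers. To leading order, accuracy $\varepsilon$ in dimension $d$ takes exactly
$$\max\{1/k,\,1-a\}\,\frac{d\log(1/\varepsilon)}{C}\ \text{ downlink uses}\qquad\text{and}\qquad (1-a)_+\,\frac{d\log(1/\varepsilon)}{C}\ \text{ uplink uses}.$$
Every protocol that first turns the links into error-free bit pipes needs at least $d\log(1/\varepsilon)/C$ downlink uses. With enough workers, physical transmission therefore beats capacity-achieving coding by a factor of at least $k$, at every signal-to-noise ratio. The lower bounds cover arbitrary interactive protocols. The same law holds for finite-resolution converters in the low-SNR limit.

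## 1 Introduction

Federated learning is usually analyzed over error-free links, with channel noise left to an error-correcting code. An alternative is to expose the algorithm to the noise and let averaging remove it. Zhang and Mou [ZM25] recently made this approach work in both directions, through digital-to-analogue and analogue-to-digital converters (DAC and ADC). Their workers receive a noisy broadcast, remove its bias by randomized *post-coding*, and are occasionally synchronized over a coded link. The convergence rates are comparable to those of centralized SGD, and simulations show a fivefold saving in symbols.

That saving is measured against coded transmission of 32-bit numbers. A coded system could also compress its messages, run a better optimization method, and operate at Shannon capacity. Moreover, any one worker learns at most $C$ nats per channel use, whatever is transmitted. This leaves the basic comparison open:

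> What is the least number of channel uses with which a model can be learned, and is it smaller than what the best coded system needs?

We answer both parts for strongly convex problems. The contributions are as follows.

- **An algorithm.** We extend post-coding to every signal-to-noise ratio (SNR) and use it to cancel the bias that a noisy *model* causes in a nonlinear *gradient*. The server then reaches accuracy $\varepsilon$ while the workers are synchronized only to accuracy about $\min\{\varepsilon^{1/k},\varepsilon\sqrt m\}$, where $m$ is the number of workers.
- **Matching lower bounds.** On the Gaussian channel no protocol has a better leading constant in either direction. This remains true if the server gets a separate downlink to each worker and free feedback.
- **A separation from coding.** A coded downlink must carry as many nats as an $\varepsilon$-accurate description of the model, even for least squares and even though only the server needs the answer.

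The reason for the separation is that decoding makes the workers' copies of the model identical, so they all have the same error. Without decoding the errors are larger but independent. Averaging removes them, up to a bias governed by smoothness.

Section 2 defines the model, Section 3 gives the algorithm, and Section 4 states the results. Section 5 contains the proofs, and Section 6 discusses limitations.

**Notations.** Logarithms are natural unless marked, and $\ell=\log(1/\varepsilon)$. We write $\|\cdot\|$ for the Euclidean norm and for the operator norms it induces on matrices and multilinear maps. The closed ball is $\mathbb B(x,R)$. It contains a $\delta$-net of at most $(1+2R/\delta)^d$ points, and "net" always means such a set. We use $I$ for mutual information or the identity matrix, and $h$ for differential entropy.

### 1.1 Additional related works

Convergence over noisy downlinks is analyzed in [AGKP22, WS22], and recent downlink codes appear in [HCL26, Q+26]. These works study particular schemes. Jha, Mayekar and Tyagi [JMT21] prove limits for optimization over a Gaussian uplink, assuming a noiseless downlink. For error-free links, [TL87, AK21] bound the total number of bits up to constant factors. Our uplink bound is in their spirit. Our downlink bounds concern what a worker must *receive* although it produces no output, and they need different instances.

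The closest algorithmic precedents are Rand-MCM [PD21] and MARINA-P [GTR24]. They send differently compressed models to different workers and gain from averaging when the losses are quadratic or similar. We obtain the different copies from a single broadcast and assume no similarity. The downlink lower bounds of [GTR24, Tyu25] concern non-convex problems and restrict the compressors. In information theory, forwarding noisy signals is known to beat decoding in some relay and sensor networks [SG00, Gas08].

Several of our tools have established origins.

- Adding noise and extrapolating to zero noise is the SIMEX method of statistics [CS94]. It also appears in quantum error mitigation [TBG17] and quantum federated learning [N+26].
- Our quantizers use Kashin representations [LV10], as in [SSR22]. The reference gradients follow [MGTR19], and the outer loop is an inexact Newton method [DES82].
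- The lower bounds use the rectangle property of protocols. One of them combines soft covering [Wyn75, HV93] with the indexing argument of asymmetric communication complexity [MNSW98].

## 2 Problem setup

Worker $j\in\{1,\dots,m\}$ holds a loss $F_j:\mathbb R^d\to\mathbb R$, such as its empirical risk. The server holds no data and seeks the minimizer $\theta^*$ of $F=\frac1m\sum_jF_j$. A protocol is *$\varepsilon$-accurate* on a class of losses if the server's output satisfies $\mathbb E\|\hat\theta-\theta^*\|^2\le\varepsilon^2$ whenever all the $F_j$ lie in that class.

### 2.1 Models for physical constraints

#### 2.1.1 Channel and converters

Every link adds independent $\mathcal N(0,1)$ noise to each symbol. The links have a common power $P>0$ and resolution $q\in\{2,3,\dots,\infty\}$.

- For $q<\infty$ we use the channel of [ZM25]. The input is one of $q$ equally spaced levels $-\sqrt P=z_1<\dots<z_q=\sqrt P$, and the output is rounded to the nearest level.
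- For $q=\infty$ inputs and outputs are real. On every run, a transmitter's total energy is at most $P$ times its number of channel uses.

Let $W$ be the transition kernel and $C>0$ its capacity in nats. For $q=\infty$ we have $C=\frac12\log(1+P)$.

#### 2.1.2 Physical and coded protocols

A *physical protocol* has $N_\downarrow$ downlink slots and $N_\uparrow$ uplink slots, interleaved in any fixed order. In a downlink slot the server broadcasts one symbol, and each worker receives it with its own noise. In an uplink slot each worker sends one symbol over its own link. Symbols may depend arbitrarily on the sender's data, its past observations, and shared or private randomness. There is no error-free side channel, so any coding is paid for in slots.

In a *coded protocol* the links are replaced by error-free bit pipes at capacity, again with any fixed interleaving. The server broadcasts at most $N_\downarrow C$ nats in total, and each worker sends at most $N_\uparrow C$ nats. This includes sharing the downlink among individually addressed messages.

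## 3 Algorithms for physical channels

In this section $q$ is finite, since an ideal channel can emulate any finite resolution. *Coded messages* are sent with a capacity-achieving code for the actual channel. We treat them as error-free here and account for decoding errors in Section 5.2. Assume $\ell\ge1$ and $d\ge\lceil\ell\rceil$, and put
$$\nu=\ell/\sqrt m .$$

We use Kashin's theorem in the following form [LV10]. There is a universal $K\ge1$ such that for every $d$ some matrix $V\in\mathbb R^{d\times2d}$ satisfies
$$\mathbb B(0,1)\subseteq V[-1,1]^{2d},\qquad \|V\|\le K/\sqrt{2d}. \tag{1}$$

### 3.1 Post-coding at every noise level

Let $T_\lambda=\lambda I+(1-\lambda)\mathbf 1\mathbf 1^\top/q$. This channel keeps a symbol with probability $\lambda$ and otherwise replaces it by a uniform one.

**Lemma 1.** *For every $P>0$ and finite $q$, there are $\rho\in(0,1)$ and a stochastic matrix $\mathcal H$ with $W\mathcal H=T_\rho$.*

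The proof is in Section 5.1.1. The post-coding of [ZM25] corrects the mean of a symbol and is shown to exist at high SNR. Lemma 1 prescribes the entire output law at any SNR. By applying $T_{\lambda/\rho}$ afterwards, a worker can simulate $T_\lambda$ for every $\lambda\le\rho$ from one received string.

### 3.2 Averaging and extrapolated queries

The first routine collects an average with a vanishing number of bits per coordinate.

**Lemma 2.** *Suppose the workers hold independent random vectors $y_j$ with $\|y_j\|\le R$. From one coded message of $O(d/\ell+\log\ell)$ bits per worker, the server can estimate $\frac1m\sum_j\mathbb Ey_j$ within $c_0\nu R$, with probability at least $1-\varepsilon^3$. The constant $c_0$ is universal.*

The second routine is a *query of radius $R$ and depth $p$*. Worker $j$ holds a map $G_j:\mathbb R^d\to\mathbb R^d$, and the server wants the average of these maps near a point $v$ with $\|v\|\le R$. Fix an integer $k\ge2$.

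1. Using (1) and binary expansion, the server finds sign vectors $\xi_1,\dots,\xi_p\in\{\pm1\}^{2d}$ such that
$$\tilde v=RV\sum_{l=1}^p2^{-l}\xi_l\qquad\text{satisfies}\qquad\|\tilde v-v\|\le KR2^{-p}. \tag{2}$$
2. It packs $\lfloor\log_2q\rfloor$ signs into each symbol, through a fixed surjection from symbols onto sign patterns. It broadcasts the resulting string $x$ **without coding**. For any string $x'$, let $\phi(x')$ be the vector obtained by unpacking $x'$ and applying the formula in (2). Thus $\phi(x)=\tilde v$.
3. Put $\lambda_i=i\rho/(k-1)$ for $0\le i<k$. Let $\omega_i$ be the Lagrange weights for which $\sum_i\omega_if(\lambda_i)=f(1)$ for all polynomials $f$ of degree less than $k$. Worker $j$ generates strings $X_{j,i}$ distributed as $x$ passed through $T_{\lambda_i}$, and computes
$$y_j=\sum_{i<k}\omega_i\,G_j\big(\phi(X_{j,i})\big).$$
4. The server applies Lemma 2 to the $y_j$ and calls the result $y$.

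**Lemma 3.** *Let each $G_j$ be $1$-Lipschitz, with $G_j(0)=0$ and $\|D^kG_j\|\le M$. A query uses at most $4dp/\log q+1$ downlink slots. With probability at least $1-\varepsilon^3$,*
$$\Big\|y-\frac1m\sum_jG_j(\tilde v)\Big\|\le B\,(MR^k+\nu R),$$
*where $B\ge c_0$ depends only on $k$, $q$ and $P$.*

Sections 5.1.2 and 5.1.3 prove these lemmas. The number of slots is governed by $\log q$, as on a noiseless channel. Noise enters only through $B$, which does not depend on $d$.

Queries to the linear maps $G_j(u)=\nabla^2F_j(w)u$ give a linear solver, constructed in Section 5.1.4.

**Lemma 4.** *Suppose $\mu I\preceq\nabla^2F_j\preceq I$ for all $j$. Let all parties know $w$, and let the server hold $g$ with $\|g\|\le r$. For $\eta\in[4B\nu/\mu,1]$, the server can find $u$ with $\|\nabla^2F(w)u-g\|\le\eta r$ using $\lceil(2/\mu)\log(2/\eta)\rceil$ queries of depth $\lceil\log_2(4K/\mu)\rceil$, provided each query meets the bound of Lemma 3.*

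### 3.3 Newton's method with coarse synchronization

Let $\mu$, $M$ and $k$ be the regularity parameters of Section 4.1, and let $\Gamma$ be a large constant. Define
$$R_*=\min\{\varepsilon^{1/k},\varepsilon/\nu\}/\Gamma,\qquad S_*=\min\{1,\varepsilon/\nu\}/\Gamma,\qquad r_0=1/\Gamma,$$
and, recursively,
$$R_i=\max\{r_i,R_*\},\quad S_i=\max\{r_i,S_*\},\quad \eta_i=\sqrt{MR_i+\nu},\quad r_{i+1}=\max\{\eta_ir_i,\varepsilon/2\}.$$
Here $r_i$ is the accuracy of the server's iterate. The workers know that iterate within $R_i$, and the server knows each worker's gradient within $S_i$. The last two precisions stop improving at $R_*$ and $S_*$, while $r_i$ continues down to $\varepsilon/2$.

**Algorithm 1.** Find $\theta_0$ with $\|\theta_0-\theta^*\|\le r_0$ by coded gradient descent. Set $w_{-1}=h_{j,-1}=0$ and $R_{-1}=S_{-1}=1$. For $i=0,1,\dots$, while $r_i>\varepsilon/2$, run the following stage.

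1. *Synchronization.* The server sends, coded, the point $w_i$ nearest to $\theta_i$ in an $R_i$-net of $\mathbb B(w_{i-1},3R_{i-1})$.
2. *Reference gradients.* Worker $j$ sends, coded, the point $h_{j,i}$ nearest to $\nabla F_j(w_i)$ in an $S_i$-net of $\mathbb B(h_{j,i-1},4S_{i-1})$. The residuals $\nabla F_j(w_i)-h_{j,i}$ are averaged by Lemma 2. This gives the server an estimate of $\nabla F(w_i)$.
3. *Physical correction.* The server queries $G_j(u)=\nabla F_j(w_i+u)-\nabla F_j(w_i)$ at $v=\theta_i-w_i$, with radius $R_i$ and depth $p_i=\lceil\log_2(8KR_i/(\mu r_{i+1}))\rceil$. It adds the answer to the estimate from step 2 and calls the sum $g_i$.
4. *Newton step.* The server applies Lemma 4 with $w=w_i$, $g=g_i$, $r=2r_i$ and $\eta=\mu r_{i+1}/(8r_i)$. It obtains $u_i$ and sets $\theta_{i+1}=\theta_i-u_i$.

The output is the last iterate, projected onto $\mathbb B(0,1)$. If an earlier failure puts a vector outside the range of a routine, its holder projects it onto that range.

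## 4 Theoretical guarantees

### 4.1 Technical assumptions

Fix $\mu\in(0,1)$ and $M>0$.

**Assumption 1.** Each $F_j$ is twice continuously differentiable, with $\mu I\preceq\nabla^2F_j\preceq I$ and $\|\nabla F_j(0)\|\le\mu$.

This is smoothness and strong convexity, scaled so that $\|\theta^*\|\le1$. The losses of different workers may be unrelated.

**Assumption 2 (order $k$).** Each $F_j$ is $C^{k+1}$, with $\|D^iF_j\|\le M$ for $3\le i\le k+1$.

Order $1$ adds nothing, and order $2$ asks for a Lipschitz Hessian. Ridge-regularized logistic regression with bounded features has every finite order after rescaling. By convention, order $k=\infty$ means quadratic losses. In that case we set $M=0$ and $1/k=0$, and queries use two nodes.

Let $m=\varepsilon^{-2a+o(1)}$ for a fixed $a>0$, with $m$ even for convenience. A pair $(x,y)$ of real numbers is *achievable* if, for every $\gamma>0$, all small enough $\varepsilon$ and all $d\ge d_0(\varepsilon,\gamma)$, some $\varepsilon$-accurate protocol has
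$$N_\downarrow\le(x+\gamma)\,d\ell,\qquad N_\uparrow\le(y+\gamma)\,d\ell .$$
Write
$$\alpha=\max\{1/k,\,1-a\},\qquad\beta=(1-a)_+ .$$

### 4.2 Upper and lower bounds

**Theorem 1.** *Under Assumptions 1 and 2 with $2\le k\le\infty$, for every $P$ and $q$, physical protocols achieve*
$$x=\frac\alpha C+\frac c{\log q},\qquad y=\frac\beta C .$$
*The constant $c$ depends only on $(k,\mu,a)$, and $c/\log q=0$ when $q=\infty$.*

**Theorem 2.** *Under Assumptions 1 and 2 with $1\le k\le\infty$, let $(x,y)$ be achievable.*

*(a) For physical protocols, $x\ge\alpha/C$ and $y\ge\beta/C$. This holds even if the server sees all downlink outputs and may send a different symbol to each worker in every slot, with a separate energy budget for each.*

*(b) For physical protocols with a single broadcast, $x\ge1/\log q$.*

*(c) For coded protocols, $x\ge1/C$.*

The proofs are in Sections 5.2 and 5.3. Together they give the main result.

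**Corollary 1.** *On the Gaussian channel, for every $P>0$ and $k\ge2$, the pair $(x,y)$ is achievable if and only if*
$$x\ge\frac{\max\{1/k,\,1-a\}}C\qquad\text{and}\qquad y\ge\frac{(1-a)_+}C .$$

### 4.3 Consequences

**The gain over coding.** For $k\ge2$ and every $a>0$ we have $\alpha<1$, so coded protocols are strictly suboptimal on the Gaussian channel. Once $a\ge1-1/k$, the downlink behaves as if its capacity were $kC$. A Lipschitz Hessian already doubles it. The leading cost does not depend on the condition number, and one broadcast does as well as $m$ dedicated downlinks.

**The role of smoothness.** Under smoothness and strong convexity alone, the regularity used in [ZM25], Theorem 2(a) gives $x\ge1/C$. Extra smoothness is therefore necessary to go below the coded bound.

**Finite converters.** For $k\ge2$, the optimal downlink cost $x^*$ satisfies
$$\max\{\alpha/C,\ 1/\log q\}\le x^*\le\alpha/C+c/\log q .$$
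Since $c$ does not depend on the channel, $Cx^*\to\alpha$ as $P\to0$, even with one-bit converters. For least squares with $a\ge1$, we get $x^*=\Theta(1/\log q)$ *uniformly in the SNR*. The coded cost diverges as $P\to0$.

**Statistical learning.** Let each worker hold $n$ independent samples from its own distribution, with per-sample losses satisfying both assumptions for some $k\ge2$. Suppose $\log m/\log(mn)\to a>0$. By strong convexity, the pooled empirical minimizer has mean squared error $O(1/(mn))$. Taking $\varepsilon=(mn)^{-1/2}/\log(mn)$ reproduces its risk up to $o(1/(mn))$. On the Gaussian channel this costs, up to $o(d\log(mn))$,
$$N_\downarrow=\frac d{2C}\max\Big\{\frac{\log(mn)}k,\ \log n\Big\},\qquad N_\uparrow=\frac{d\log n}{2C}.$$
No protocol with worst-case risk $O(1/(mn))$ does better, because point masses are admissible distributions. For comparison, $n$ iterations of the method of [ZM25] take at least $nd$ slots in each direction.

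## 5 Proofs

### 5.1 Proofs about the transmission routines

#### 5.1.1 Proof of Lemma 1

We first show that $W$ is invertible. Suppose $t^\top W=0$. Then $f(y)=\sum_it_ie^{-(y-z_i)^2/2}$ integrates to zero over each of the $q$ rounding cells, so it has $q$ distinct real zeros. But $e^{y^2/2}f(y)$ is a linear combination of $q$ distinct real exponentials. By Rolle's theorem and induction, a nontrivial such combination has at most $q-1$ zeros. Hence $t=0$.

Set $\mathcal H=\rho W^{-1}+(1-\rho)\mathbf 1\mathbf 1^\top/q$. Since $W\mathbf 1=\mathbf 1$, the rows of $\mathcal H$ sum to one and $W\mathcal H=T_\rho$. All entries are positive for small $\rho>0$. ∎

#### 5.1.2 Proof of Lemma 2

Split the $2d$ coordinates into $s=\lceil\ell\rceil$ blocks of size at most $\lceil2d/s\rceil$. Worker $j$ writes $y_j=RVt$ with $t\in[-1,1]^{2d}$ and rounds each coordinate of $t$ randomly to $\pm1$ without bias. It picks a uniform block and sends the block's index and signs.

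Let $t'$ equal these signs on the block and zero elsewhere, and put $\hat y_j=sRVt'$. The $\hat y_j$ are independent and $\mathbb E\hat y_j=\mathbb Ey_j$. By (1), $\|\hat y_j\|\le KR\sqrt{2s}$.

For $m$ independent centered vectors of norm at most $b$, the average has norm at least $\tau$ with probability at most $2e^{-m\tau^2/(2b^2)}$ [Pin94]. Apply this with $b=2KR\sqrt{2s}$ and $\tau=c_0\nu R$. ∎

#### 5.1.3 Proof of Lemma 3

The slot count follows from $\lfloor\log_2q\rfloor\ge\frac12\log q$. We use two properties of $\phi$. By (1), $\|\phi(x')\|\le KR$ for *every* string $x'$. Also $\phi(x')=\sum_t\phi_t(x'_t)$ is a sum of functions of single symbols, because (2) is linear in the signs.

Let $\bar G_j$ be the Taylor polynomial of $G_j$ at $0$ of degree $k-1$. On the range of $\phi$,
$$\|G_j-\bar G_j\|\le M(KR)^k .$$
The function $\bar G_j\circ\phi$ is a sum of terms that each depend on at most $k-1$ symbols. Let $X^\lambda$ denote $x$ passed through $T_\lambda$. Its symbols are independent, and their probabilities are affine in $\lambda$. Hence $\lambda\mapsto\mathbb E\bar G_j(\phi(X^\lambda))$ is a polynomial of degree less than $k$. Its value at $\lambda=1$ is $\bar G_j(\tilde v)$, so the weights $\omega_i$ recover this value exactly.

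With $\Omega=\sum_i|\omega_i|$, it follows that
$$\|\mathbb Ey_j-G_j(\tilde v)\|\le(\Omega+1)M(KR)^k,\qquad\|y_j\|\le\Omega KR .$$
Given the past, the $y_j$ are independent, since each uses only its own worker's fresh noise and randomness. Lemma 2 with radius $\Omega KR$ finishes the proof. ∎

#### 5.1.4 Proof of Lemma 4

Write $H=\nabla^2F(w)$, $e_0=g$ and $\varrho_t=(1-\mu/2)^tr$. At step $t$, query the maps $u\mapsto\nabla^2F_j(w)u$ at $e_t$ with radius $\varrho_t$. These maps are linear, so (2) and Lemma 3 give a point $\tilde v_t$ and an answer $y^{(t)}$ with
$$\|\tilde v_t-e_t\|\le\mu\varrho_t/4,\qquad\|y^{(t)}-H\tilde v_t\|\le B\nu\varrho_t\le\mu\varrho_t/4 .$$
Set $e_{t+1}=e_t-y^{(t)}$. If $\|e_t\|\le\varrho_t$, then $\|e_{t+1}\|\le(1-\mu)\varrho_t+\mu\varrho_t/2=\varrho_{t+1}$. So every query is in range.

After the stated number $T$ of steps, let $u=\sum_{t<T}\tilde v_t$. Then
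$$\|g-Hu\|\le\|e_T\|+\sum_{t<T}\|y^{(t)}-H\tilde v_t\|\le\eta r/2+2B\nu r/\mu\le\eta r .\qquad∎$$

### 5.2 Proof of Theorem 1

Constants in $O(\cdot)$ may depend on the channel and on $(k,\mu,M,a)$, but not on $\varepsilon$ or $d$. We have $\nu=\varepsilon^{a+o(1)}\to0$ and $\eta_i\le\sqrt{M/\Gamma+\nu}$. Choose $\Gamma\ge\max\{e,4M^2\}$ so large that, for all small $\varepsilon$ and all $i$,
$$2\eta_i\le\mu/4,\qquad B\big(2\eta_i+2(M+2)/\Gamma\big)\le\mu/8 . \tag{3}$$

**Initialization.** Run gradient descent from $0$ with unit step size. Round iterates and gradients for transmission to a $(\mu r_0/4)$-net of $\mathbb B(0,4)$. The distance to $\theta^*$ obeys $d_{t+1}\le(1-\mu)d_t+\mu r_0/2$, so $d_t\le(1-\mu)^t+r_0/2$ and all vectors stay in range. This gives $\theta_0$ in $O(1)$ steps, with $O(d)$ nats per link.

**Accuracy.** Suppose no routine fails. We show by induction that $\|\theta_i-\theta^*\|\le r_i$.

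The triangle inequality gives $\|\theta_i-w_{i-1}\|\le3R_{i-1}$, so $\|\theta_i-w_i\|\le R_i$. Likewise,
$$\|\nabla F_j(w_i)-h_{j,i-1}\|\le3R_{i-1}+S_{i-1}\le4S_{i-1},$$
so the residuals in step 2 have norm at most $S_i$. Lemmas 2 and 3, together with $R_i\le S_i$, give
$$\|g_i-\nabla F(\theta_i)\|\le\mu r_{i+1}/8+B(MR_i^k+2\nu S_i).$$
The definitions of $R_*$ and $S_*$ imply
$$MR_i^k\le MR_ir_i+M\varepsilon/\Gamma,\qquad\nu S_i\le\nu r_i+\varepsilon/\Gamma .$$
Hence $MR_i^k+2\nu S_i\le2\eta_i^2r_i+(M+2)\varepsilon/\Gamma$. Since $\eta_ir_i\le r_{i+1}$ and $\varepsilon\le2r_{i+1}$, condition (3) yields
$$\|g_i-\nabla F(\theta_i)\|\le\mu r_{i+1}/4 . \tag{4}$$

In particular $\|g_i\|\le2r_i$. The tolerance $\eta$ in step 4 is at least $\mu\sqrt\nu/8$, which exceeds $4B\nu/\mu$ for small $\varepsilon$. With $H=\nabla^2F(w_i)$, Lemma 4 therefore gives
$$\|Hu_i-g_i\|\le\mu r_{i+1}/4 . \tag{5}$$
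The segment from $\theta^*$ to $\theta_i$ lies within $2R_i$ of $w_i$, so
$$\|\nabla F(\theta_i)-H(\theta_i-\theta^*)\|\le2MR_ir_i\le2\eta_ir_{i+1}\le\mu r_{i+1}/4 . \tag{6}$$
Adding (4), (5) and (6) shows that $\|H(\theta_{i+1}-\theta^*)\|\le\mu r_{i+1}$. This closes the induction.

**Number of stages.** Put $\zeta=\min\{a,1/k\}/3$ for finite $k$, and $\zeta=a/3$ for $k=\infty$. Call stage $i$ *late* if $r_i<R_*$, and *early* otherwise.

For small $\varepsilon$, a late stage has $\eta_i\le\varepsilon^\zeta$, so there are at most $1/\zeta+2$ late stages. An early stage has $R_i=r_i$ and $\eta_i\le\max\{r_i^{1/4},\varepsilon^\zeta\}$. Unless it is the last stage, it multiplies $\log(1/r_i)$ by at least $5/4$ or increases it by at least $\zeta\ell$. There are thus $O(\log\ell)$ stages.

**Cost of the queries.** The sum $\sum_i\log(r_i/r_{i+1})$ telescopes and is at most $\log(2/\varepsilon)$. It controls the depths $p_i$ of the early stages and the number of queries in all Newton steps. Each late stage has $p_i\le\log_2(1/\varepsilon)+O(1)$.

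For small $\varepsilon$, the depths of all queries therefore sum to at most $c'\ell$, with $c'$ depending only on $(k,\mu,a)$. The queries occupy at most $4c'd\ell/\log q+O(\ell)$ downlink slots. The $O(\ell)$ calls to Lemma 2 together use $O(d)$ bits per worker when $d$ is large.

**Cost of the coded messages.** The nets in steps 1 and 2 have at most $(7R_{i-1}/R_i)^d$ and $(9S_{i-1}/S_i)^d$ points. Their logarithms telescope. The totals, in nats, are
$$d\big(\log(1/R_*)+O(\log\ell)\big)=(\alpha+o(1))\,d\ell\quad\text{on the downlink},$$
$$d\big(\log(1/S_*)+O(\log\ell)\big)=(\beta+o(1))\,d\ell\quad\text{on each uplink}.$$

Now fix $\varepsilon$ and let $d\to\infty$. The numbers of workers and messages stay fixed. By the channel coding theorem [CT06], a message of at most $td$ nats can be sent in $(t/C+o(1))d$ slots with maximal error probability tending to zero. The total failure probability is therefore $O(\ell\varepsilon^3)+o_d(1)$. The final error is at most $\varepsilon/2$ on success and at most $2$ always, so the protocol is $\varepsilon$-accurate.

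This proves the theorem for finite $q$, with $c=4c'$. For $q=\infty$, send coded messages at the Gaussian capacity and run the queries at an emulated resolution $q'$. The levels respect the energy constraint. Since $c$ does not depend on $q'$, we may choose $q'$ with $c/\log q'<\gamma/2$. ∎

### 5.3 Proof of Theorem 2

Fix a small $\varepsilon$, and hence $m$. Consider $\varepsilon$-accurate protocols with $N_\downarrow,N_\uparrow=O(d)$ as $d\to\infty$. Below, $c$ denotes constants that depend only on $(k,\mu,M)$.

Put $\bar\mu=(1+\mu)/2$. All our instances have the form
$$F_j(\theta)=\frac{\bar\mu}2\|\theta\|^2+\begin{cases}f_j(\theta),&j\le m/2,\\-\langle b,\theta\rangle,&j>m/2,\end{cases}\qquad\|b\|\le\mu .$$
We reveal $b$ to the server, which can then simulate the workers $j>m/2$. From now on $j\le m/2$.

Once a prior on instances is chosen, we fix all randomness except the noise on the remaining links, keeping the Bayes risk at most $\varepsilon^2$. Let $\Pi_j$ list all channel outputs on the two links of worker $j$, and let $\Pi=(\Pi_j)_j$. The output $\hat\theta$ is a function of $(b,\Pi)$, and smoothness gives
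$$\mathbb E\|\nabla F(\hat\theta)\|^2\le\varepsilon^2 . \tag{7}$$

We need four lemmas, proved in Sections 5.3.1–5.3.4. The lemmas about protocols hold in the enlarged model of part (a).

**Lemma 5.** *Let $b,f_1,\dots,f_{m/2}$ be independent. Given $(b,\Pi)$, the $f_j$ are independent, and each has its conditional law given $\Pi_j$ alone. Moreover,*
$$I(f_j;\Pi_j)\le N_\uparrow C,\qquad I(b;\Pi_j\mid f_1,\dots,f_{m/2})\le N_\downarrow C .$$

**Lemma 6.** *Given a random variable $A$, let $Z$ be uniform on a subset of $\mathbb B(0,1)$ containing $\mathbb B(0,\mu/2)$. Let $E$ be an affine subspace that meets $\mathbb B(0,1)$ and is determined by a random variable $Y$. If $\mathbb E\operatorname{dist}(Z,E)^2\le D^2$, then*
$$I(Z;Y\mid A)\ge(d-\mathbb E\dim E)\log(1/D)-cd .$$

Let $\mathcal G$ be the Gaussian orthogonal ensemble with off-diagonal variance $1/d$. Let $\mathcal G_3$ be $\mathcal G$ conditioned on operator norm at most $3$.

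**Lemma 7.** *Let $A\sim\mathcal G_3$ and let $Y$ be any random variable. Put $\Sigma=\mathbb E[(A-\mathbb E[A|Y])^2\mid Y]$, and let $E$ be the span of the eigenvectors of $\Sigma$ with eigenvalue below $1/8$. For large $d$,*
$$\mathbb E\dim E\le24\,\big(I(A;Y)+1\big)/d .$$

**Lemma 8.** *Suppose all workers hold the same uniform table $\sigma\in\{\pm1\}^J$ and the server holds an independent uniform index $u$. If the server outputs $\sigma_u$ with probability at least $15/16$, then $\log J\le N_\downarrow C+o(d)$.*

With these lemmas, the theorem follows from four choices of prior.

**The uplink bound.** Let $b=0$ and $f_j(\theta)=\langle v_j,\theta\rangle$, with the $v_j$ independent and uniform on $\mathbb B(0,\mu)$. By (7) and Lemma 5,
$$\varepsilon^2\ge m^{-2}\sum_j\mathbb E\|v_j-\mathbb E[v_j|\Pi_j]\|^2 .$$
Some term of the sum is at most $2m\varepsilon^2$. Apply Lemma 6 with $E$ the single point $\mathbb E[v_j|\Pi_j]$. This gives
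$$N_\uparrow C\ge d\log\frac1{\varepsilon\sqrt m}-cd ,$$
and hence $y\ge\beta/C$.

**The downlink bound $1-a$.** Put $\delta=(1-\mu)/6$. Let $b$ be uniform on $\mathbb B(0,\mu)$ and $f_j(\theta)=\frac\delta2\theta^\top A_j\theta$, with independent $A_j\sim\mathcal G_3$. These losses are admissible for every $k$, and
$$\nabla F(\hat\theta)=\bar\mu\hat\theta-\frac b2+\frac\delta m\sum_jA_j\hat\theta .$$
Define $\Sigma_j$ and $E_j$ by applying Lemma 7 to $(A_j,\Pi_j)$. Lemma 5 shows that $\mathbb E\dim E_j=O(1)$.

Given $(b,\Pi)$, the vector $\hat\theta$ is fixed and the $A_j$ are independent. Bounding the second moment in (7) below by the conditional variance gives
$$\varepsilon^2\ge\frac{\delta^2}{m^2}\sum_j\mathbb E\,\hat\theta^\top\Sigma_j\hat\theta\ge\frac{\delta^2}{8m^2}\sum_j\mathbb E\operatorname{dist}(\hat\theta,E_j)^2 . \tag{8}$$
For some $j$, the last expectation is at most $16m\varepsilon^2/\delta^2$. Minkowski's inequality then gives $\mathbb E\operatorname{dist}(\theta^*,E_j)^2\le D^2$ with $D=5\varepsilon\sqrt m/\delta$.

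Given all the matrices, $\theta^*=(\nabla^2F)^{-1}b/2$ is uniform on an ellipsoid between $\mathbb B(0,\mu/2)$ and $\mathbb B(0,1)$. Lemmas 5 and 6 yield
$$N_\downarrow C\ge(d-O(1))\log(1/D)-cd .$$
Hence $x\ge(1-a)/C$.

**Parts (b) and (c).** Use the same instance, but give one matrix $A\sim\mathcal G_3$ to all workers $j\le m/2$. Regard them as a single party, and add the server's transmitted string to $\Pi$. The proof of Lemma 5 shows that $A$ and $b$ are independent given $\Pi$, and that $I(A;\Pi)\le mN_\uparrow C=O(d)$.

The subspace $E$ of Lemma 7 thus has expected dimension $O(1)$. In place of (8) we get $\varepsilon^2\ge(\delta^2/32)\,\mathbb E\operatorname{dist}(\hat\theta,E)^2$. Lemma 6 with $D=7\varepsilon/\delta$ gives
$$I(b;\Pi\mid A)\ge(d-O(1))\log\frac\delta{7\varepsilon}-cd .$$
Given $A$ and all channel noise, $\Pi$ is a function of the server's transmitted string. The left side is therefore at most the entropy of that string. This is at most $N_\downarrow\log q$ in part (b), and at most $N_\downarrow C$ in part (c). Both parts follow.

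**The downlink bound $1/k$.** Let $k$ be finite. Fix a smooth $\psi$ that equals $1$ on $[0,1/4]$ and $0$ on $[1/2,\infty)$. Put $\chi(z)=z_1\psi(\|z\|^2)$. By the chain rule, each derivative of $\chi$ is bounded independently of $d$.

For $r\le1$, take a maximal $2r$-separated set $t_1,\dots,t_J$ in $\mathbb B(0,\mu/2)$. Comparing volumes gives $J\ge(\mu/4r)^d$. Give every worker $j\le m/2$ the function
$$f(\theta)=\tau r^{k+1}\sum_{u=1}^J\sigma_u\,\chi\Big(\frac{\theta-t_u}r\Big),\qquad\sigma\in\{\pm1\}^J .$$
The summands have disjoint supports, so $\|D^if\|\le c\tau$ for $1\le i\le k+1$. A small constant $\tau\le1/2$, depending only on $(k,\mu,M)$, makes the losses admissible.

Let $b=2\bar\mu t_u$. On $\mathbb B(t_u,r/2)$ we have $\nabla F(\theta)=\bar\mu(\theta-t_u)+\frac12\tau r^k\sigma_ue_1$. Hence
$$\theta^*=t_u-\sigma_u\Delta e_1,\qquad\Delta=\frac{\tau r^k}{2\bar\mu}\le\frac r2 .$$
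Choose $r$ so that $\Delta=4\varepsilon$, and let $u$ and $\sigma$ be uniform. By Markov's inequality, the sign of $\langle t_u-\hat\theta,e_1\rangle$ equals $\sigma_u$ with probability at least $15/16$. Lemma 8 gives
$$N_\downarrow C\ge d\ell/k-cd-o(d),$$
so $x\ge1/(kC)$. This completes the proof of Theorem 2. ∎

#### 5.3.1 Proof of Lemma 5

The density of $\Pi$ given the inputs is a product of channel transition densities. The downlink factors depend only on $(b,\Pi)$. The uplink factors of worker $j$ depend only on $(f_j,\Pi_j)$. Bayes' rule gives the first claim.

For the inequalities, recall that $N$ uses of a memoryless channel convey at most $NC$ nats, even with feedback [CT06]. Conditioning on variables independent of the message cannot decrease the mutual information.

For the first inequality, condition on $b$, the other workers' inputs, and all noise except that on uplink $j$. Then $\Pi_j$ is determined by the outputs of uplink $j$. The inputs of that link are functions of $f_j$ and its past outputs, so the feedback bound applies.

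For the second, condition on all the $f_i$ and all noise except that on downlink $j$. Then $\Pi_j$ is determined by the outputs of downlink $j$, whose inputs are functions of $b$ and its past outputs. ∎

#### 5.3.2 Proof of Lemma 6

Consider the Gaussian density centered at the point of $E$ nearest the origin, with variance $1/d$ along $E$ and $D^2/d$ in the orthogonal directions. Its center is within distance $2$ of $Z$. Entropy is at most cross-entropy, so
$$h(Z\mid Y,A)\le\frac d2\log\frac{2\pi}d-(d-\mathbb E\dim E)\log\frac1D+\frac{5d}2 .$$
The ball $\mathbb B(0,\mu/2)$ contains a cube of side $\mu/\sqrt d$. Hence $h(Z\mid A)\ge d\log(\mu/\sqrt d)$. Subtracting gives the claim. ∎

#### 5.3.3 Proof of Lemma 7

Condition on $Y$. Let $s=\min\{\dim E,\lfloor d/2\rfloor\}$, so that $s\ge\frac13\dim E$, and suppose $s\ge1$. Let $U$ have $s$ orthonormal columns in $E$, and let $U_\perp$ complete them to an orthonormal basis.

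Under $\mathcal G$, the block $U_\perp^\top AU$ has $n_0=s(d-s)\ge sd/2$ independent $\mathcal N(0,1/d)$ entries. Under the posterior, the variances of these entries sum to at most
$$\operatorname{tr}(U^\top\Sigma U)\le s/8\le n_0/(4d).$$
Write this sum as $tn_0/d$, with $t\le1/4$. Data processing and the maximum-entropy property of Gaussians give
$$\mathrm{KL}\big(\mathrm{Law}(A|Y)\,\|\,\mathcal G\big)\ge\frac{n_0}2(t-1-\log t)\ge\frac{n_0}4\ge\frac{d\dim E}{24}.$$
The final bound is trivial when $s=0$.

The left side has expectation $I(A;Y)+\log\big(1/\mathcal G(\|A\|\le3)\big)$. The last term tends to zero, because $\|A\|\to2$ in probability under $\mathcal G$. ∎

#### 5.3.4 Proof of Lemma 8

We feed the workers pure noise and record their replies. About $e^{N_\downarrow C}$ such recordings will suffice to predict the server's answer for every index, so the recordings must reveal a constant fraction of the table.

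**Step 1: change of measure.** Let $Q$ be the capacity-achieving output law. In a *dry run* of worker $j$, its downlink outputs are drawn independently from $Q$, and it responds over its noisy uplink as the protocol prescribes. Let $Q_j^\sigma$ be the law of the resulting transcript $\pi_j$.

Given $(u,\sigma)$, the true law of $\Pi$ has density $\prod_jZ_j$ with respect to $\bigotimes_jQ_j^\sigma$, where
$$Z_j(u,\pi)=\prod_{t=1}^{N_\downarrow}\frac{W(y_{j,t}\mid x_{j,t})}{Q(y_{j,t})}.$$
Here $y_{j,t}$ is the $t$-th downlink output in $\pi_j$. The symbol $x_{j,t}$ is what the server would send to worker $j$, given $u$ and the earlier entries of $\pi$. In particular, $Z_j$ can be computed without knowing $\sigma$.

**Step 2: truncation.** Under the true law, the $t$-th term of $\log Z_j$ has conditional mean $\mathrm{KL}(W(\cdot|x_{j,t})\|Q)$.

- For finite $q$, this mean is at most $C$ by the optimality conditions for capacity, and the terms are bounded.
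- For $q=\infty$, we have $Q=\mathcal N(0,1+P)$. The mean is $C+(x_{j,t}^2-P)/(2+2P)$, and the conditional variance is at most $1+x_{j,t}^2$.

In both cases $\log Z_j$ is at most $N_\downarrow C$ plus a centered martingale with variance $O(d)$. Put $\Lambda=\exp(N_\downarrow C+d^{2/3})$. By Chebyshev's inequality, $\max_jZ_j\le\Lambda$ with probability $1-o(1)$.

Let $\hat\sigma(u,\pi)\in\{\pm1\}$ be the server's output, and define
$$\Phi_u(\pi)=\hat\sigma(u,\pi)\prod_jZ_j\mathbf 1\{Z_j\le\Lambda\}.$$
Let $\bar\Phi_u(\sigma)\in[-1,1]$ be its mean under $\bigotimes_jQ_j^\sigma$. The hypothesis implies
$$\mathbb E[\sigma_u\bar\Phi_u(\sigma)]\ge7/8-o(1). \tag{9}$$

**Step 3: estimating the answers.** Record $L=\lceil32m\Lambda\rceil$ independent dry runs of each worker, and call this record $\mathcal R$. Let $\hat\Phi_u$ be the average of $\Phi_u$ over all $L^{m/2}$ ways of choosing one run per worker. It is a function of $(u,\mathcal R)$, and its mean given $(u,\sigma)$ is $\bar\Phi_u(\sigma)$.

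We bound its variance with $(u,\sigma)$ fixed, taking expectations under the dry-run law. Fix the transcripts $\pi_{\mathcal S}$ of a set $\mathcal S$ of workers. The measure $\prod_{j\notin\mathcal S}Z_j\,dQ_j^\sigma$ is then a time-ordered product of transition kernels, so it has total mass one. It follows that
$$\big|\mathbb E[\Phi_u\mid\pi_{\mathcal S}]\big|\le\Lambda^{|\mathcal S|}.$$
Since also $\mathbb E|\Phi_u|\le1$, we obtain $\mathbb E\big[(\mathbb E[\Phi_u\mid\pi_{\mathcal S}])^2\big]\le\Lambda^{|\mathcal S|}$.

Two choices of runs that agree exactly on $\mathcal S$ have covariance $\operatorname{Var}(\mathbb E[\Phi_u\mid\pi_{\mathcal S}])$. This vanishes for $\mathcal S=\emptyset$. Such pairs form at most a fraction $L^{-|\mathcal S|}$ of all pairs. Therefore
$$\operatorname{Var}(\hat\Phi_u\mid u,\sigma)\le(1+\Lambda/L)^{m/2}-1\le1/25 . \tag{10}$$

**Step 4: counting information.** Clip $\hat\Phi_u$ to $[-1,1]$, which cannot move it away from $\bar\Phi_u$. Then round it randomly to $\pm1$ without bias. By (9) and (10), this guess has correlation at least $7/8-1/5-o(1)\ge1/2$ with $\sigma_u$. Its error probability, averaged over $u$, is thus at most $1/4$.

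The entries of $\sigma$ are independent. Fano's inequality and concavity of binary entropy give
$$I(\sigma;\mathcal R)\ge\sum_{u=1}^JI(\sigma_u;\mathcal R)\ge J/8 .$$
On the other hand, the dry runs are independent given $\sigma$, and each conveys at most $N_\uparrow C$ nats about $\sigma$. Hence $J\le8mLN_\uparrow C$. Taking logarithms proves the lemma. ∎

## 6 Discussion

The results identify what a federated downlink has to pay for.

- The coarse part of the model, down to accuracy $\min\{\varepsilon^{1/k},\varepsilon\sqrt m\}$, costs its full description length divided by Shannon capacity.
- The remaining digits can be sent uncoded, at a cost set by the resolution of the converters.
- On the Gaussian channel this division is optimal. In that sense the combination of coded synchronization and post-coded broadcast proposed in [ZM25] is the right architecture.

These are asymptotic statements, with $d\to\infty$ before $\varepsilon\to0$, and we report no simulations. The constant $B$ grows like $\rho^{-(k-1)}$, so high orders, fine converters or weak signals require very many workers. The nets used for coded messages are not computationally efficient. We count time slots with the uplinks running in parallel. The saving also concerns training only: delivering the final $\varepsilon$-accurate model to the workers would bring the leading downlink cost back to $d\ell/C$.

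Three constants remain undetermined: the optimal cost at order $k=1$, the optimal cost at fixed finite resolution and fixed SNR, and the optimal cost of coded protocols. Non-convex losses and links of unequal quality are also open.
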